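# On Bregman Projections, Nonsmooth Functions and Minkowski Summands

Claude

*Autonomous unpublished manuscript*

The Bregman distance of a continuous convex function $g$ can be defined through one-sided directional derivatives, but the corresponding projections are usually studied for differentiable $g$. We ask which singularities are compatible with uniqueness of the projections onto all closed convex sets. We prove that, in any Banach space, uniqueness forces the face of $\partial g(x)$ exposed by $y-x$ to be a Minkowski summand of $\partial g(y)$, for all $x$ and $y$. On $\mathbb R^n$, the possible sets of nondifferentiability are exactly the countable unions of proper affine subspaces. A strictly convex function whose subdifferentials are polytopes has unique projections if and only if it is a Gâteaux differentiable convex function plus a sum of positive parts of affine functions. For strictly convex semialgebraic functions on $\mathbb R^n$, the summand condition is sufficient after a suitable differentiable function is added. Finally, for a continuous convex function on a whole reflexive space of dimension at least two, all the projections exist and are unique and continuous if and only if the function is Fréchet differentiable and totally convex.

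Keywords: Bregman distance, Bregman projection, total convexity, Minkowski summand, zonotope, E-space

## 1. Introduction

Let $X$ be a real Banach space, let $U\subseteq X$ be nonempty, open and convex, and let $g:U\to\mathbb R$ be convex and continuous. These assumptions hold throughout. Following [5] and [16], we write
$$g^\circ(x,v)=\lim_{t\searrow0}\frac{g(x+tv)-g(x)}{t},\qquad D_g(y,x)=g(y)-g(x)-g^\circ(x,y-x),$$
and call $D_g$ the *Bregman distance* of $g$. The function $g$ is *totally convex* if
$$\nu_g(x,t):=\inf\{D_g(y,x):y\in U,\ \|y-x\|=t\}>0$$
for all $x\in U$ and $t>0$. The *Bregman projection* of $x\in U$ onto a nonempty convex set $K\subseteq U$, closed in $X$, is
$$\Pi_K^g(x)=\operatorname{argmin}\{D_g(y,x):y\in K\}.$$
We say that $g$ *has unique projections* if this set contains at most one point, whatever $x$ and $K$ are.

None of these definitions involves differentiability, and Resmerita [16] develops the theory of total convexity without it. Differentiability enters with the projections. They exist and are unique when $X$ is reflexive and $g$ is totally convex and Gâteaux differentiable ([5, Proposition 2.1.5]; see also [1], [2]). They are continuous when, in addition, $g$ is Fréchet differentiable and a boundedness condition holds ([16, Proposition 4.3]; see [12] for a recent account of the subject). The difficulty at a singular point $x$ is that $D_g(\cdot,x)$ is only a difference of convex functions. Kiwiel [11] and Lorenz, Schöpfer and Wenger [13] avoid it by projecting with respect to a selected subgradient, so that their projection depends on the selection as well as on $x$.

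This suggests the following question: *which singularities can a function with unique projections have?* We have not found it in the literature. The converse results that we know concern differentiable functions and describe either the sets admitting unique projections [3] or the possible domains of Bregman functions [14].

Differentiability turns out to be unnecessary, but the admissible singularities are very rigid. For instance, $|\cdot|^2+\|\cdot\|_1$ has unique projections on $\mathbb R^3$ and $|\cdot|^2+\|\cdot\|_\infty$ does not, where $|\cdot|$ is the Euclidean norm. Our basic result (Theorem 2.5) states that uniqueness forces the face of $\partial g(x)$ exposed by $y-x$ to be a Minkowski summand of $\partial g(y)$, however far apart $x$ and $y$ are. Thus every singularity propagates along an entire affine subspace. We use this to determine the possible subdifferentials in reflexive spaces (Theorem 3.3) and the possible singular sets in $\mathbb R^n$ (Theorem 3.5). For comparison, a general convex function can be singular along any countable family of d.c. hypersurfaces [19].

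Section 4 contains two converses for strictly convex functions. If the subdifferentials are polytopes, as for a finite maximum of smooth convex functions, the summand condition is equivalent to uniqueness, and we describe all the functions satisfying it (Theorem 4.1). This extends to functions the classical characterization of zonotopes as the polytopes whose faces are summands (see Bolker [4]). For semialgebraic functions on $\mathbb R^n$, the condition characterizes uniqueness up to the addition of a differentiable function (Theorem 4.2). It is not sufficient in general: neither the added function nor semialgebraicity can be omitted.

In Section 5 we show that, in dimension at least two, both continuity of the projections and the usual three-point inequality exclude singularities altogether. For everywhere finite functions on reflexive spaces this leads to a converse of the continuity theorem of [16].

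## 2. Functions with unique projections

Denote by $\mathcal K$ the family of nonempty weak* compact convex subsets of $X^*$. The map taking $C$ to its support function $\sigma_C$ is an additive bijection from $\mathcal K$ onto the continuous sublinear functions on $X$, and $g^\circ(x,\cdot)=\sigma_{\partial g(x)}$. The *exposed faces* of $C$ are the sets
$$F(C,v)=\{x^*\in C:\langle x^*,v\rangle=\sigma_C(v)\}=\partial\sigma_C(v),\qquad v\in X.$$
They satisfy $F(B+R,v)=F(B,v)+F(R,v)$.

We call $B\in\mathcal K$ a *summand* of $C$, and write $B\preceq C$, if $C=B+R$ for some $R\in\mathcal K$. Equivalently, $\sigma_C-\sigma_B$ is convex. We write $B\simeq C$ if the two sets are translates of each other, which happens exactly when $B\preceq C$ and $C\preceq B$. Additivity of faces gives
$$B\preceq C\ \text{ and }\ v\text{ is constant on }B\quad\Longrightarrow\quad B\preceq F(C,v).\tag{1}$$
Finally, we put $T_x(y)=g(x)+g^\circ(x,y-x)$, so that
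$$D_g(\cdot,x)=g-T_x,\qquad \partial T_x(y)=F(\partial g(x),y-x).\tag{2}$$

**Proposition 2.1.** *The function $g$ has unique projections if and only if, for every $x\in U$, the function $D_g(\cdot,x)$ is quasiconvex and is constant on no nondegenerate segment. In this case $g$ is strictly convex. If, moreover, $X$ is reflexive and $g$ is totally convex, then all the projections exist.*

*Proof.* Let $d=D_g(\cdot,x)$. A quasiconvex function with two minimizers on a convex set is constant between them, which proves sufficiency. Conversely, uniqueness prevents $d$ from being constant on a segment. Suppose that $d(z)>c>\max\{d(y_0),d(y_1)\}$ for some $z\in[y_0,y_1]$. Let $K$ be the closure of the component of $\{y\in[y_0,y_1]:d(y)>c\}$ containing $z$. Both endpoints of $K$ minimize $d$ on $K$, contrary to uniqueness.

If $g$ were affine on a nondegenerate segment $[x,y]$, then $d$ would vanish there. So $g$ is strictly convex.

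Since $d$ is convex on rays from $x$ and $d(x)=0$, the function $\nu_g(x,t)/t$ is nondecreasing. Total convexity therefore makes the closed convex sets $\{y\in K:d(y)\le\alpha\}$ bounded, and existence follows from weak compactness. $\square$

**Example 2.2.** Let $f$ be continuous, strictly convex and Gâteaux differentiable on $U$. Let $S_i$ be bounded linear operators from $X$ into smooth Banach spaces, and put
$$g(y)=f(y)+\sum_{i=1}^m\|S_iy-b_i\|.$$
Consider a term $N=\|S\cdot-\,b\|$. If $Sx=b$, then $D_N(\cdot,x)=0$. Otherwise $N$ is Gâteaux differentiable at $x$, and $D_N(\cdot,x)$ is convex. Hence every $D_g(\cdot,x)$ is strictly convex, and $g$ has unique projections. This covers the sum of $|\cdot|^2$ with the $\ell^1$ norm, with a group sparsity penalty, or with a discrete total variation.

To find a necessary condition we need two lemmas. For $X=\mathbb R$ the first is due to Dacorogna. The use of perspective functions in its proof comes from [7], and a much more general principle is proved in [10]. We include a direct argument and claim no novelty for it.

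**Lemma 2.3.** *If $\theta:X\times\mathbb R\to\mathbb R$ is continuous, positively homogeneous and convex in each of its two variables separately, then it is sublinear.*

*Proof.* For $c>0$ we have $\theta(w,\pm c)=c\,\theta(w/c,\pm1)$. Convexity in $w$ and continuity thus show that $\theta$ is subadditive on each of the half-spaces $\{c\ge0\}$ and $\{c\le0\}$.

Fix $m,e\in X$ and $c>0$, and put $\gamma=\theta(m+e,c)+\theta(m-e,-c)$. For every $z\in X$,
$$2\theta(z+m,0)\le\theta(z+m,c)+\theta(z+m,-c)\le\gamma+\theta(z-e,0)+\theta(z+e,0).$$
Take $z=(m+se)/t$ with $t>0$. In terms of the convex function $\phi(s)=\theta(m+se,0)$, we obtain
$$\gamma\ge\frac1t\Big[2(1+t)\,\phi\Big(\frac{s}{1+t}\Big)-\phi(s+t)-\phi(s-t)\Big].$$
If $\phi$ is differentiable at $s$, letting $t\searrow0$ gives $\gamma\ge2\phi(s)-2s\phi'(s)$. Letting $s\to0$ through such points gives $\gamma\ge\theta(2m,0)$. So subadditivity holds for two vectors whose last coordinates add up to zero.

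It remains to consider $a_i=(w_i,c_i)$ with $c_1c_2<0$. We may assume that $\lambda=-c_2/c_1\le1$. The cases already treated give
$$\theta(a_1+a_2)\le\theta((1-\lambda)a_1)+\theta(\lambda a_1+a_2)\le\theta(a_1)+\theta(a_2).\qquad\square$$

Continuous positively homogeneous quasiconvex functions of constant sign are convex (cf. Crouzeix [6]). The next lemma deals with functions that change sign.

**Lemma 2.4.** *Let $q:X\to\mathbb R$ be Lipschitz, positively homogeneous and quasiconvex. Suppose that $q(-v)<0$ and that $q$ is convex on every line parallel to $v$. Then $q$ is sublinear.*

*Proof.* The convex function $t\mapsto q(w-tv)$ has asymptotic slope $q(-v)$ at $+\infty$, so all its difference quotients are at most $q(-v)<0$. It is therefore a decreasing bijection of $\mathbb R$, and its inverse $\theta(w,\cdot)$ is convex. The slope bound and the Lipschitz property of $q$ show that $\theta$ is Lipschitz on $X\times\mathbb R$. Moreover,
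$$\theta(w,c)\le t\iff q(w-tv)\le c.$$
Hence $\theta$ is positively homogeneous, and each $\theta(\cdot,c)$ has a convex epigraph. By Lemma 2.3, the set $\{\theta\le0\}$ is convex. This set is the epigraph of $q$. $\square$

**Theorem 2.5.** *If $g$ has unique projections, then*
$$F(\partial g(x),y-x)\preceq\partial g(y)\qquad\text{for all }x,y\in U.\tag{S}$$

*Proof.* We may assume that $v=y-x\ne0$. Put $B=F(\partial g(x),v)$. By (2), the directional derivative of $D_g(\cdot,x)$ at $y$ is
$$q=\sigma_{\partial g(y)}-\sigma_B.$$
This function is Lipschitz and positively homogeneous. By Proposition 2.1, it is a pointwise limit of quasiconvex difference quotients, so it is quasiconvex. Since $v$ is constant on $B$, the function $\sigma_B$ is affine on lines parallel to $v$, and $q$ is convex on these lines. Finally, strict convexity gives
$$q(-v)=g^\circ(y,x-y)+g^\circ(x,y-x)=-D_g(x,y)-D_g(y,x)<0.$$
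By Lemma 2.4, $q$ is convex, that is, $B\preceq\partial g(y)$. $\square$

## 3. Subdifferentials and singular sets

For $x\in U$ define
$$L(x)=\{v\in X:v\text{ is constant on }\partial g(x)\},\qquad A(x)=x+L(x),$$
and let $\mathcal A=\{A(x):x\in U\}$. The closed subspace $L(x)$ consists of the directions in which $g$ has a two-sided derivative at $x$. It equals $X$ exactly when $g$ is Gâteaux differentiable at $x$.

**Proposition 3.1.** *Suppose that $g$ satisfies* (S)*, and let $x\in U$ and $v\in X$. Then the following statements hold:*

(i) *The sets $F(\partial g(z),\pm v)$, with $z\in U\cap(x+\mathbb Rv)$, are all translates of each other.*

(ii) *The face $F(\partial g(x),v)$ is a summand of $\partial g(x)$. It is also a translate of $\partial g(z)$ for some $z\in U\cap(x+\mathbb Rv)$.*

(iii) *If $y\in U\cap A(x)$, then $\partial g(x)\preceq\partial g(y)$. In particular, $A(x)=A(y)$ implies $\partial g(x)\simeq\partial g(y)$.*

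*Proof.* For $t$ in the open interval $I=\{t:x+tv\in U\}$, put $F_t^\pm=F(\partial g(x+tv),\pm v)$. If $s<t$, then (S) and (1) give $F_s^+\preceq F_t^-$ and $F_t^-\preceq F_s^+$. Thus $F_s^+\simeq F_t^-$ whenever $s<t$. Since $I$ is open, (i) follows.

For $s<0$ in $I$ we have $F_0^+\simeq F_s^+\preceq\partial g(x)$. Also, $F_t^+=\partial g(x+tv)$ at every point where $t\mapsto g(x+tv)$ is differentiable. This proves (ii).

If $y\in A(x)$, then $F(\partial g(x),y-x)=\partial g(x)$, so (iii) is a case of (S). $\square$

Thus, under (S), a function which is singular at $x$ is singular on all of $U\cap A(x)$. This is easy to test.

For $g=|\cdot|^2+\|\cdot\|_\infty$ on $\mathbb R^n$ with $n\ge3$, the hyperplane $A(e_1+e_2)=\{y:y_1=y_2\}$ contains $e_3$, where $g$ is differentiable. For $|\cdot|^2$ plus the nuclear norm on the $m\times m$ matrices with $m\ge2$, the hyperplane $A(\operatorname{diag}(1,\dots,1,0))=\{y:y_{mm}=0\}$ contains invertible matrices, where the function is differentiable. Neither function has unique projections.

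**Corollary 3.2.** *The function $g=\|\cdot\|^r$, $r>1$, has unique projections on $X$ if and only if $X$ is smooth and strictly convex.*

*Proof.* Every $x^*\in\partial g(x)$ satisfies $\langle x^*,x\rangle=r\|x\|^r$, so $0\in A(x)$. Uniqueness therefore implies $\partial g(x)\preceq\partial g(0)=\{0\}$, and $X$ is smooth. Strict convexity and the converse follow from Proposition 2.1. $\square$

We now show that the restrictions in Proposition 3.1 determine exactly which subdifferentials and singular sets occur.

**Theorem 3.3.** *Let $X$ be reflexive and $C\in\mathcal K$. The following conditions are equivalent:*

(i) *$C$ is the subdifferential, at some point, of a function with unique projections;*

(ii) *Every exposed face of $C$ is a summand of $C$;*

(iii) *$C=\partial g(0)$ for some continuous totally convex $g:X\to\mathbb R$ with unique projections.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Theorem 2.5 and Proposition 3.1.

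Assume (ii). A reflexive space has an equivalent norm which is both smooth and locally uniformly convex (see [8]). Its square $h$ is Gâteaux differentiable and totally convex [5, Section 1.2.4]. Put $g=h+\sigma_C$. Then $\partial g(0)=C$ and
$$D_g(y,x)=D_h(y,x)+\sigma_C(y)-\sigma_{F(C,x)}(y).$$
By (ii), this is strictly convex in $y$. It is also at least $D_h(y,x)$, so (iii) holds. $\square$

**Lemma 3.4.** *If $X=\mathbb R^n$ and $g$ is strictly convex and satisfies* (S)*, then $\mathcal A$ is countable.*

*Proof.* Let $P$ be an affine subspace of positive dimension spanned by rational points. Denote by $E_P$ the set of points of $P\cap U$ at which the restriction of $g$ to $P\cap U$ has a subdifferential of dimension $\dim P$. By strict convexity these subdifferentials are pairwise disjoint, so $E_P$ is countable. Hence $E=\bigcup_PE_P$ is countable.

Suppose that $A(x)\ne\mathbb R^n$, and choose a linear complement $M$ of $L(x)$ spanned by rational vectors. Each subspace $P=a+M$, with $a\in\mathbb Q^n$, meets $A(x)$ in a single point $y$, and these points are dense in $A(x)$. If $y\in U$, then $L(y)\subseteq L(x)$ by Proposition 3.1(iii). Thus no nonzero vector of $M$ is constant on $\partial g(y)$, which means that $y\in E_P$. Consequently, $A(x)$ is the affine hull of a finite subset of $E$. $\square$

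**Theorem 3.5.** *Let $X=\mathbb R^n$. A set $\Sigma\subseteq U$ is the set of nondifferentiability points of a function on $U$ with unique projections if and only if $\Sigma=U\cap\bigcup_iA_i$ for an at most countable family of proper affine subspaces $A_i$.*

*Proof.* If $g$ has unique projections and singular set $\Sigma$, Proposition 3.1(iii) gives $\Sigma=U\cap\bigcup_{x\in\Sigma}A(x)$. Lemma 3.4 now proves necessity. For the converse, take
$$g(y)=|y|^2+\sum_i\frac{2^{-i}\operatorname{dist}(y,A_i)}{1+\operatorname{dist}(0,A_i)}.$$
The Lipschitz constants of the terms of the series are summable, so directional derivatives can be computed termwise. As in Example 2.2, every $D_g(\cdot,x)$ is strictly convex. Moreover, $g^\circ(x,v)+g^\circ(x,-v)$ vanishes for all $v$ exactly when $x$ lies in none of the $A_i$. $\square$

## 4. Piecewise smooth and semialgebraic functions

A *polytope* is the convex hull of a finite set, and a *zonotope* is a finite sum of segments. If $g$ is the maximum of finitely many continuous, convex, Gâteaux differentiable functions, then all its subdifferentials are polytopes. For such functions our question has an explicit answer in every Banach space. We write $\ell^+=\max\{\ell,0\}$.

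**Theorem 4.1.** *Suppose that $g$ is strictly convex and that $\partial g(x)$ is a polytope for every $x\in U$. The following conditions are equivalent:*

(i) *$g$ has unique projections;*

(ii) *$g$ satisfies* (S)*;*

(iii) *There are a continuous, convex, Gâteaux differentiable function $f$ on $U$ and a possibly infinite family $\{\ell_i\}_{i\in I}$ of continuous affine functions such that, pointwise on $U$,*
$$g=f+\sum_{i\in I}\ell_i^+;$$

(iv) *$D_g(\cdot,x)$ is strictly convex for every $x\in U$.*

*When they hold, every $\partial g(x)$ is a zonotope.*

*Proof.* The implication (iv)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(ii) is Theorem 2.5.

(iii)$\Rightarrow$(iv): Let $x\pm w\in U$ and $0<t\le1$. The quotient $(\ell_i^+(x+tw)-\ell_i^+(x))/t$ lies between the summable quantities $\ell_i^+(x)-\ell_i^+(x-w)$ and $\ell_i^+(x+w)-\ell_i^+(x)$. We may therefore differentiate termwise, and
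$$D_g(\cdot,x)=D_f(\cdot,x)+\sum_iD_{\ell_i^+}(\cdot,x).$$
The $i$-th term vanishes if $\ell_i(x)=0$ and is convex otherwise. So $D_g(\cdot,x)$ is convex. If it were affine on a segment, then $g$ would be affine on a subsegment, because $T_x$ is piecewise affine. This contradicts strict convexity.

(ii)$\Rightarrow$(iii): Let $H_i=A(x_i)$, $i\in I$, be the distinct hyperplanes in $\mathcal A$. Each $\partial g(x_i)$ is a translate of a segment $[0,a_i]$ with $a_i\ne0$, and $H_i$ is the zero set of $\ell_i=\langle a_i,\cdot-x_i\rangle$. Fix $o\in U$ and choose the signs of the $a_i$ so that $\ell_i(o)\le0$. By Proposition 3.1(iii),
$$g^\circ(y,w)+g^\circ(y,-w)\ge|\langle a_i,w\rangle|\qquad(y\in U\cap H_i,\ w\in X).\tag{3}$$

We first show that $g_J=g-\sum_{i\in J}\ell_i^+$ is convex for every finite $J\subseteq I$. No two of the $\ell_i$ are proportional. Hence the pairs $(y_0,y_1)$ satisfying
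$$\ell_i(y_0)\ne0\ \ (i\in J),\qquad \ell_i(y_0)\ell_j(y_1)\ne\ell_j(y_0)\ell_i(y_1)\ \ (i,j\in J,\ i\ne j)$$
are dense in $U\times U$. On such a segment $[y_0,y_1]$, each $\ell_i$ with $i\in J$ vanishes at most once, and no two vanish together. The function $g_J$ is convex between these zeros, and by (3) its derivative has a nonnegative jump at each of them. It is thus convex on the segment and, by continuity, on $U$.

Since $g_J\le g$ with equality at $o$, we have $\emptyset\ne\partial g_J(o)\subseteq\partial g(o)$. If $M$ bounds the norms of the elements of $\partial g(o)$, it follows that
$$0\le\sum_{i\in J}\ell_i^+(y)\le g(y)-g(o)+M\|y-o\|.$$
The convex function $\sum_{i\in I}\ell_i^+$ is therefore locally bounded, hence continuous. Consequently $f=g-\sum_{i\in I}\ell_i^+=\lim_Jg_J$ is continuous and convex.

Suppose that $P=\partial f(y)$ is not a singleton for some $y$. It is a summand of the polytope $Q=\partial g(y)$, and so is itself a polytope (see [18]). Let $E$ be an edge of $P$, with direction $a\in X^*$. The vectors $v\in\ker a$ with $F(P,v)=E$ form a nonempty relatively open subset of $\ker a$. Choose one which is annihilated by no difference of vertices of $Q$ other than those parallel to $a$. Then $B=F(Q,v)$ is a nondegenerate segment parallel to $a$.

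By Proposition 3.1(ii), $B\simeq\partial g(z)$ for some $z\in U\cap(y+\mathbb Rv)$. Hence $A(z)=y+\ker a$ is one of the $H_i$, and $B\simeq[0,a_i]$ by Proposition 3.1(iii). On the other hand, $\ell_i(y)=0$ and $g-f-\ell_i^+$ is convex, so $P+[0,a_i]\preceq Q$. Passing to the faces exposed by $v$ gives
$$E+[0,a_i]\preceq B\simeq[0,a_i],$$
which is impossible. Thus $f$ is Gâteaux differentiable.

In the representation just constructed, the vectors $a_i$ with $\ell_i(x)=0$ are pairwise nonparallel, and each $[0,a_i]$ is a summand of $\partial g(x)$. Each of them is therefore parallel to an edge of this polytope, so there are finitely many. Termwise differentiation shows that $\partial g(x)$ is a translate of the sum of these segments. $\square$

We turn to subdifferentials which may be curved. Condition (S) is unaffected when each subdifferential is translated. It is therefore an obstruction to uniqueness that cannot be removed by adding a differentiable function. For semialgebraic functions we shall see that it is the only one.

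We use the following standard observation. If $\chi\ge0$ is smooth with compact support and $u:\mathbb R^n\to\mathbb R$ is convex, then
$$\chi u+M|\cdot|^2\ \text{ is convex for some }M\ge0.\tag{4}$$
Here $M$ depends only on $\chi$ and on bounds for $|u|$ and the Lipschitz constant of $u$ within distance one of the support of $\chi$. Indeed, writing $\Delta u=u(y+h)+u(y-h)-2u(y)$, we have
$$\Delta(\chi u)=\chi(y)\Delta u+u(y)\Delta\chi+\sum_\pm\big(\chi(y\pm h)-\chi(y)\big)\big(u(y\pm h)-u(y)\big).$$
The first term is nonnegative and the others are $O(|h|^2)$, uniformly in $y$.

**Theorem 4.2.** *Let $g:\mathbb R^n\to\mathbb R$ be strictly convex and semialgebraic. The following conditions are equivalent:*

(i) *$g$ satisfies* (S)*;*

(ii) *There is a differentiable $f:\mathbb R^n\to\mathbb R$ such that $g+f$ is convex and has unique projections;*

(iii) *There is a differentiable $f:\mathbb R^n\to\mathbb R$ such that $G=g+f$ is convex and every $D_G(\cdot,x)$ is strongly convex.*

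*Proof.* Clearly (iii) implies (ii). Since $\partial(g+f)(x)\simeq\partial g(x)$, Theorem 2.5 shows that (ii) implies (i).

Assume (i). By the Tarski–Seidenberg theorem, the coefficients of the orthogonal projector onto $A(x)$ depend semialgebraically on $x$. The range of this map is semialgebraic and, by Lemma 3.4, countable. Hence $\mathcal A$ is finite. For each $A\in\mathcal A$ choose $x_A$ with $A(x_A)=A$, and put $C_A=\partial g(x_A)$ and $T_A=T_{x_A}$.

*Claim.* For each $z\in\mathbb R^n$ there is a function $G_z:\mathbb R^n\to\mathbb R$ such that $G_z-T_A$ is convex for all $A\in\mathcal A$ and $G_z-g$ is differentiable near $z$.

Let $B_A=F(C_A,z-x_A)$. By Proposition 3.1(ii), we can write $C_A=B_A+R_A$. Define
$$r_A=\sigma_{R_A}(\cdot-x_A),\qquad G_z=T_z+\sum_{A\in\mathcal A}r_A.$$
Since $z-x_A$ is constant on $B_A$, the function $T_A-r_A$ differs from $\sigma_{B_A}(\cdot-z)$ by a constant. By (S), $B_A\preceq\partial g(z)$. Thus $T_z+r_A-T_A$ is convex, and so is $G_z-T_A$.

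As $\mathcal A$ is finite, all $y$ sufficiently close to $z$ have the following two properties. Every member of $\mathcal A$ containing $y$ contains $z$. For each $A$, every subspace $L(x)$ containing $y-x_A$ contains $z-x_A$.

Fix such a $y$. Since $z\in A(y)$, Proposition 3.1(i) gives
$$\partial g(y)=F(\partial g(y),y-z)\simeq F(\partial g(z),y-z)=\partial T_z(y).$$
So the locally Lipschitz function $T_z-g$ has a linear directional derivative at $y$, and is differentiable there.

Next, let $u=y-x_A$ and $E=F(C_A,u)$. By Proposition 3.1(ii), $E\preceq C_A$ and $E\simeq\partial g(x)$ for some $x$. Since $u\in L(x)$, the vector $z-x_A$ also lies in $L(x)$, so it is constant on $E$. Two applications of (1) give first $E\preceq B_A$ and then $E\preceq F(B_A,u)$. But
$$E=F(B_A,u)+F(R_A,u).$$
Hence $\partial r_A(y)=F(R_A,u)$ is a singleton. This proves the claim.

Take a locally finite smooth partition of unity $\{\chi_k\}$ such that $\chi_k$ has compact support in an open set where some $G_{z_k}-g$ is differentiable. Put $\widetilde G=\sum_k\chi_kG_{z_k}$. Then $\widetilde G-g$ is differentiable, and
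$$\widetilde G-T_A=\sum_k\chi_k(G_{z_k}-T_A).$$
By (4), for every integer $j\ge1$ there is $M_j\ge0$ such that all the functions $\widetilde G-T_A+M_j|\cdot|^2$ are convex on $\{|y|<j\}$. Choose a convex $C^2$ function $\omega$ with $\omega'((j-1)^2)\ge M_j+1$ for all $j$, and set
$$G=\widetilde G+\omega(|\cdot|^2).$$
The Hessian of the last term is at least $2\omega'(|y|^2)$ times the identity. Hence each $G-T_A-\frac12|\cdot|^2$ is locally convex, and therefore convex. In particular $G$ is convex, and $f=G-g$ is differentiable.

Finally, let $x\in\mathbb R^n$ and $A=A(x)$. Then $\partial G(x)\simeq\partial g(x)\simeq C_A$, and $x-x_A$ is constant on $C_A$. So $D_G(\cdot,x)$ differs from $G-T_A$ by an affine function, which proves (iii). $\square$

**Example 4.3.** The function $f$ cannot be omitted. On $\mathbb R^2$, let
$$g(y)=\sqrt{|y|^2+(y_1^2+y_2^2/10)^2}.$$
This semialgebraic function is strictly convex, since the Euclidean norm is convex and strictly increasing in each variable on $\mathbb R_+^2$. It is differentiable away from the origin, and $\partial g(0)$ is the unit disc. All the faces in (S) with $x\ne y$ are singletons, so (S) holds. However,
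$$D_g((1,\pm1),0)=\sqrt{3.21}-\sqrt2<\sqrt2-1=D_g((1,0),0).$$
By Proposition 2.1, $g$ does not have unique projections.

Semialgebraicity cannot be omitted either.

**Proposition 4.4.** *There is a strongly convex $g:\mathbb R^2\to\mathbb R$ satisfying* (S) *such that no convex function $g+f$, with $f$ differentiable, has unique projections.*

*Proof.* Put $W=(-1,1)^2$, and let $E(r,\delta)$ be the ellipse with support function $(r^2w_1^2+\delta^2w_2^2)^{1/2}$.

*Claim.* Let $a_1,\dots,a_N\in W$ have distinct first coordinates, and let $Nr>k>0$. There is $\delta\in(0,r]$ such that no $k$-Lipschitz convex function $G$ on $W$ with unique projections satisfies $\partial G(a_j)\simeq E(r,\delta)$ for all $j$.

Otherwise there are such functions $G_m$ for a sequence $\delta_m\to0$. After adding constants and passing to a subsequence, they converge uniformly to a $k$-Lipschitz convex function $G$, and the centers of the ellipses $\partial G_m(a_j)$ converge. Hence $D_{G_m}(\cdot,a_j)$ converges to
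$$d_j(y)=G(y)-\lambda_j(y)-r\,|\langle e_1,y-a_j\rangle|,$$
where $\lambda_j$ is affine. The function $d_j$ is nonnegative, quasiconvex and convex on vertical lines, and $d_j(a_j)=0$.

Let $y\in W$ lie on the vertical line through $a_j$, and let $q$ be the directional derivative of $d_j$ at $y$. If $d_j(y)=0$, then $q\ge0$. Otherwise $q(a_j-y)\le-d_j(y)<0$, and $q$ is sublinear by Lemma 2.4. In both cases $q(e_1)+q(-e_1)\ge0$, that is,
$$G^\circ(y,e_1)+G^\circ(y,-e_1)\ge2r.$$
The derivative of $t\mapsto G(t,0)$ thus has $N$ jumps of size at least $2r$. This gives $Nr\le k$, a contradiction which proves the claim.

Now choose pairwise disjoint closed discs $\Omega_k\subset W\setminus\{0\}$, $k\ge1$, shrinking to the origin. The number of disjoint discs of radius $r$ that fit in $\Omega_k$ has order $r^{-2}$. So, for a small $r_k\le\operatorname{dist}(0,\Omega_k)$, the disc $\Omega_k$ contains $N_k>k/r_k$ disjoint closed discs of radius $r_k$ whose centers $a_{kj}$ have distinct first coordinates. Let $\delta_k$ be given by the claim.

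Fix a smooth function $0\le\chi\le1$, supported in the unit disc and equal to $1$ near the origin. Put
$$u_{kj}(y)=r_k^2\,\big(\chi\,\sigma_{E(1,\delta_k/r_k)}\big)\Big(\frac{y-a_{kj}}{r_k}\Big),\qquad u=\sum_{k,j}u_{kj}.$$
By (4) and scaling, $u_{kj}+M|\cdot|^2$ is convex with $M$ independent of $k$ and $j$. The supports are disjoint compact sets, so the same $M$ works for every finite sum, and hence for $u$. Thus $g=u+(M+1)|\cdot|^2$ is strongly convex.

The sum is locally finite away from the origin, and $0\le u\le|\cdot|^2$. So $g$ is differentiable except at the points $a_{kj}$, where $\partial g(a_{kj})\simeq E(r_k,\delta_k)$. As in Example 4.3, (S) holds. Any convex function $g+f$ on $\mathbb R^2$ is $k$-Lipschitz on $W$ for some $k$. If $f$ is differentiable, the claim shows that it cannot have unique projections. $\square$

## 5. Continuity of the Bregman projections

The convergence analysis of projection methods rests on the three-point inequality
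$$D_g(z,\Pi_K^g(x))+D_g(\Pi_K^g(x),x)\le D_g(z,x)\qquad(z\in K).\tag{5}$$
For Gâteaux differentiable $g$, it is a restatement of the optimality condition for $y=\Pi_K^g(x)$, namely
$$\langle g'(y)-g'(x),z-y\rangle\ge0\qquad(z\in K).\tag{6}$$
Unlike uniqueness, both (5) and continuity require differentiability, even if they are tested only on segments.

**Theorem 5.1.** *Suppose that $\dim X\ge2$ and that $g$ has unique projections. The following conditions are equivalent:*

(i) *$g$ is Gâteaux differentiable on $U$;*

(ii) *Inequality* (5) *holds for every $x\in U$ and every closed segment $K\subseteq U$;*

(iii) *$\Pi_K^g$ is continuous on $U$ for every closed segment $K\subseteq U$.*

*Proof.* Under (i), condition (ii) follows from (6). Also, $D_g$ is jointly continuous [16, Proposition 4.1], so compactness and uniqueness give (iii). For the converses we restrict $g$ to affine planes, and so assume that $X=\mathbb R^2$.

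(ii)$\Rightarrow$(i): After a translation, it suffices to show that $p=g^\circ(0,\cdot)$ is linear when $0\in U$. Put $d=D_g(\cdot,0)$ and fix $y\in U\setminus\{0\}$. Choose points $y_k\to y$ at which both $g$ and $p$ are differentiable. We may assume that $\xi_k=d'(y_k)$ converges to some $\xi$. Convexity of $d$ on rays gives $\langle\xi_k,y_k\rangle\ge d(y_k)$, so $\langle\xi,y\rangle\ge d(y)>0$.

Choose vectors $w_k\perp\xi_k$ of a fixed small positive length, converging to a vector $w$. Then $w$ is not parallel to $y$. By quasiconvexity, the open set $\{d<d(y_k)\}$ lies in the half-plane $\{z:\langle\xi_k,z-y_k\rangle\le0\}$, and hence in its interior. So $y_k$ is the projection of $0$ onto $[y_k-w_k,y_k+w_k]$. On this segment, (5) reads
$$p(z)\le p(y_k)+\langle g'(y_k),z-y_k\rangle.$$
Adding the inequalities at the two endpoints and passing to the limit, we get $p(y+w)+p(y-w)\le2p(y)$. Thus $p$ is affine on $[y-w,y+w]$, and by homogeneity it is linear near the open ray through $y$. Since $\mathbb R^2\setminus\{0\}$ is connected, $p$ is linear.

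(iii)$\Rightarrow$(i): The set $\partial g(x)$ is the convex hull of the limits of gradients $g'(x_k)$ with $x_k\to x$ [17, Theorem 25.6]. If $g$ is singular at $x$, there are two distinct such limits $a$ and $b$. By (iii), $\Pi_K^g(x)$ minimizes both $g-a$ and $g-b$ on every segment $K$.

Some gradient $g'(y)$ lies off the line through $a$ and $b$, for otherwise $g$ would be affine in the direction orthogonal to $a-b$. Choose a small $w$ with
$$\langle g'(y)-a,w\rangle=0\ne\langle g'(y)-b,w\rangle.$$
On $K=[y-w,y+w]$, the point $y$ is the only minimizer of $g-a$, and it does not minimize $g-b$. This is a contradiction. $\square$

The implication (ii)$\Rightarrow$(i) below is proved in [16, Proposition 4.3] under an additional boundedness hypothesis, which a standard monotonicity estimate removes. Our main point is the converse.

**Theorem 5.2.** *Let $X$ be reflexive with $\dim X\ge2$, and let $g:X\to\mathbb R$ be convex and continuous. The following conditions are equivalent:*

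(i) *For every nonempty closed convex $K\subseteq X$, the operator $\Pi_K^g$ is everywhere defined, single valued and norm-to-norm continuous;*

(ii) *$g$ is Fréchet differentiable and totally convex.*

*Proof.* We use the following facts about continuous convex functions on open convex subsets of reflexive spaces (see [15]). They are Fréchet differentiable on a dense set. If such a function is Gâteaux differentiable, its derivative is norm-to-weak continuous, and it is norm-to-norm continuous exactly at the points of Fréchet differentiability.

(ii)$\Rightarrow$(i): Every $D_g(\cdot,x)$ is strictly convex, so Proposition 2.1 gives existence and uniqueness. Let $x_k\to x$, denote the projections of $x_k$ and $x$ by $y_k$ and $y$, and put $t_k=\|y_k-y\|$. Adding two instances of (6) yields
$$\nu_g(y,t_k)\le\langle g'(y_k)-g'(y),y_k-y\rangle\le t_k\,\|g'(x_k)-g'(x)\|_*.$$
Since $\nu_g(y,t)/t$ is positive and nondecreasing for $t>0$, we get $t_k\to0$.

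(i)$\Rightarrow$(ii): By Proposition 2.1 and Theorem 5.1, $g$ is strictly convex and Gâteaux differentiable.

We first check that $D_g(\cdot,x)$ has bounded sublevel sets. Otherwise, the uniform boundedness principle gives $\xi\in X^*$ and points $y_k$ such that $D_g(y_k,x)$ is bounded and $t_k=\langle\xi,y_k-x\rangle\to\infty$. The points $x+(y_k-x)/t_k$ show that $D_g(\cdot,x)$ has infimum zero on the hyperplane $\{y:\langle\xi,y-x\rangle=1\}$. This infimum is not attained, contrary to (i).

Thus $g-g'(x)$ is coercive, so $g'(x)$ belongs to $V=\operatorname{int}\operatorname{dom}g^*$. By reflexivity and strict convexity, $g^*$ is Gâteaux differentiable on $V$, and $(g^*)':V\to X$ is the inverse of $g'$. For a hyperplane $H=z+\ker\xi$ and $y\in H$, condition (6) becomes
$$y=\Pi_H^g(x)\iff g'(x)-g'(y)\in\mathbb R\xi.\tag{7}$$

To prove Fréchet differentiability, let $x_k\to x$. Choose a point $z\ne x$ at which $g$ is Fréchet differentiable, and put $\xi=g'(x)-g'(z)$ and $H=z+\ker\xi$. By (i) and (7), the points $z_k=\Pi_H^g(x_k)$ converge to $z$, and
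$$g'(x_k)=g'(z_k)+s_k\xi$$
for some scalars $s_k$. Here $g'(z_k)\to g'(z)$ in norm and $g'(x_k)\to g'(x)$ weakly. Hence $s_k\to1$, and $g'(x_k)\to g'(x)$ in norm.

Suppose now that total convexity fails at $z$. Then $D_g(y_k,z)\to0$ for a sequence with $\|y_k-z\|=t>0$. Every weak cluster point of this sequence is a zero of $D_g(\cdot,z)$, so $y_k\to z$ weakly. Choose $u\in V\setminus\{g'(z)\}$ at which $g^*$ is Fréchet differentiable. Put $\xi=u-g'(z)$ and $H=z+\ker\xi$, and take $e$ with $\langle\xi,e\rangle=1$. The points
$$\tilde y_k=\tfrac12y_k+\tfrac12\big(z-\langle\xi,y_k-z\rangle e\big)$$
belong to $H$ and satisfy $\|\tilde y_k-z\|\to t/2$. By convexity, $D_g(\tilde y_k,z)\to0$.

Ekeland's variational principle, applied to $D_g(\cdot,z)$ on $H$, gives $z_k\in H$ such that $\|z_k-\tilde y_k\|\to0$ and the restriction of $g'(z_k)-g'(z)$ to $\ker\xi$ tends to zero in norm. By the Hahn–Banach theorem,
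$$g'(z_k)-g'(z)\in\eta_k+\mathbb R\xi\qquad\text{with }\|\eta_k\|_*\to0.$$
For large $k$ the points $x_k=(g^*)'(u+\eta_k)$ are defined, and they converge to $x=(g^*)'(u)$. By (7), $\Pi_H^g(x_k)=z_k$ and $\Pi_H^g(x)=z$. Continuity gives $z_k\to z$, which contradicts $\|z_k-z\|\to t/2$. $\square$

Recall that an *E-space* is a reflexive, strictly convex space with the Kadec–Klee property. We conclude that the hypothesis of [16, Corollary 4.4] is necessary for the continuity of the projections.

**Corollary 5.3.** *Let $X$ be a Banach space and $g=\|\cdot\|^r$, $r>1$. The operators $\Pi_K^g$ are everywhere defined, single valued and norm-to-norm continuous for all nonempty closed convex $K$ if and only if both $X$ and $X^*$ are E-spaces.*

*Proof.* Sufficiency is [16, Corollary 4.4]. For necessity we may assume that $\dim X\ge2$. Since $D_g(y,0)=\|y\|^r$, every closed hyperplane has an element of least norm, so $X$ is reflexive by James' theorem. By Theorem 5.2, $g$ is Fréchet differentiable and totally convex.

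A space is an E-space exactly when its dual norm is Fréchet differentiable away from the origin [9, Theorem 3, p. 41]. Hence $X^*$ is an E-space. The space $X$ is strictly convex by Corollary 3.2. Finally, if $y_k\to x$ weakly and $\|y_k\|\to\|x\|$, then $D_g(y_k,x)\to0$, and total convexity gives $y_k\to x$. So $X$ is an E-space too. $\square$
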